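# Weakly Coupled Genetic Oscillators Have No Size-Independent Noise Attenuation Level

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Li, Chen and Aihara bounded the synchronization error of a noisy genetic oscillator network by a constant γ times the noise energy. For all-to-all networks their γ is independent of the number N of cells, but their condition requires a global contraction. One may hope that a better analysis gives the same conclusion at weak coupling, at least for cells started together on a stable limit cycle.

**Results:** We show that it cannot. Consider a dissipative cell with an exponentially stable cycle, curved isochrons and a nondegenerate coupling matrix. For every sufficiently small coupling strength κ and all large N, the best attenuation level over deterministic noise intensities is at least c log N. It is at least (c/κ) log N when N ≤ e^{1/κ}. The curvature assumption holds for every stable positive cycle of the quorum-sensing repressilator and of the Goodwin oscillator. If the intensities may depend on the state, no finite level exists at weak coupling for any N ≥ 2. We also construct a Hill-type cell for which the coupling threshold of the Li–Chen–Aihara inequalities is exactly the threshold for size-independent attenuation.

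**Conclusion:** For these cells, a minimum coupling strength is necessary for size-independent attenuation, whatever method of analysis is used. The results concern worst-case noise, and we do not prove a matching upper bound at weak coupling.

## Background

Li, Chen and Aihara [1] call a network stochastically synchronous with disturbance attenuation γ if it synchronizes without noise and, from a common initial state, its integrated mean-square synchronization error is less than γ times the noise energy. The noise may have any time course and may enter any species. Their Proposition 1 certifies this property by linear matrix inequalities (LMIs).

Later error bounds rely on global contraction [2, 3] or describe fluctuations near the synchronous cycle [4]. The two approaches leave a gap. Global contraction between oscillating cells needs a minimum coupling strength. The linearization about the cycle can have a finite attenuation level, independent of N, at arbitrarily weak coupling. To our knowledge, it was not known whether the nonlinear network shares this property.

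One obstruction is elementary: cells started at an unstable equilibrium separate under very little noise. It says nothing about a population that is already oscillating, so we always start the cells on the cycle.

Our proof draws on two known ideas. The first is Winfree's topological argument that a family of resetting stimuli can contain a singular one, after which the phase is undefined [5, 6]. In populations, this singularity has been linked to desynchronization by deterministic stimuli [7, 8]. The second is that noise shifts the frequency of an oscillator [9, 10].

The difficulty is that [1] allows only independent, zero-mean noise, whose intensity is fixed in advance. We show that such noise, directed along the isochrons, produces an almost deterministic phase shift of any size with bounded energy. This yields a singular stimulus made of noise alone, and we bound from below the time a finite population needs to recover from it.

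## Results

### Theoretical Results

We study the all-to-all network

$$dx_i=[F(x_i)+\kappa D(\bar x-x_i)]\,dt+v_i(t)\,dw_i,\qquad \bar x=\frac1N\sum_{j=1}^N x_j. \tag{1}$$

Here $x_i,v_i\in\mathbb R^n$, $D$ is an $n\times n$ matrix, $\kappa>0$, and the $w_i$ are independent scalar Wiener processes. We make the following assumptions.

**(A1)** $F(y)=Ay+b(y)$, where $A$ is Hurwitz and $b$ is bounded and globally Lipschitz.

This covers stable linear kinetics with Hill regulation. Throughout, Hill coefficients are at least 1, and Hill functions are extended as constants to negative arguments.

**(A2)** The equation $\dot y=F(y)$ has an exponentially stable limit cycle $\Gamma$, near which $F$ is smooth.

Scale time so that $\Gamma(t)$ has period $2\pi$. Let $\Theta$ be the asymptotic phase, so that $\Theta(\Gamma(\theta))=\theta$ and $\nabla\Theta\cdot F=1$. Its level sets are the isochrons. Put

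$$Z(\theta)=\nabla\Theta(\Gamma(\theta)),\qquad \chi=\frac1{2\pi}\int_0^{2\pi}Z(\theta)^TD\,\Gamma'(\theta)\,d\theta .$$

Weak coupling makes the synchronous cycle stable if $\chi>0$ and unstable if $\chi<0$. For $D=I$ we have $\chi=1$.

**(A3)** Some isochron is curved at the cycle: there are $\theta$ and $\xi$ with $Z(\theta)\cdot\xi=0$ and $\xi^T\nabla^2\Theta(\Gamma(\theta))\,\xi\ne0$.

*Definition 1.* Start every cell at $\Gamma(0)$, and let $S(t)=N^{-1}\sum_i|x_i-\bar x|^2$. The attenuation level is

$$\gamma_N(\kappa)=\sup_v\ \frac{\mathbf E\int_0^\infty S(t)\,dt}{N^{-1}\sum_i\int_0^\infty|v_i(t)|^2\,dt},$$

where the supremum is over nonzero deterministic $(v_1,\dots,v_N)\in L_2$.

This is the ratio bounded in [1], with $U=I-\mathbf 1\mathbf 1^T/N$ and $G=-\kappa U$. For this choice, the two network inequalities in Proposition 1 of [1] become $Q+Q^T\le\kappa(PD+D^TP)$ and $P\le\rho I$. None of the LMIs then involves $N$, so their feasibility implies $\sup_N\gamma_N<\infty$.

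If $\chi>0$ and $\kappa$ is small, the linearized network has level at most $C/\kappa$ for all $N$ (Appendix D). The nonlinear network behaves differently.

**Theorem 1.** *Assume (A1)–(A3) and $\chi\ne0$. There are $c,\kappa_0,N_0>0$, depending only on $F$, $\Gamma$ and $D$, such that for $0<\kappa\le\kappa_0$ and $N\ge N_0$,*

$$\gamma_N(\kappa)\ge c\,L,\qquad L=\max\Big\{\log N,\ \frac1\kappa\min\Big(\log N,\frac1\kappa\Big)\Big\}. \tag{2}$$

For $\chi>0$, the proof uses one burst of noise on a fraction of the cells. It has intensity $O(\sqrt\kappa)$ and duration $O(1/\kappa)$, hence bounded energy per cell. After the burst, $\mathbf E S(t)$ stays above a positive constant for a time of order $L$. The details are in Appendices B–D.

It is remarked in [1] that the intensities may also depend on the state. At weak coupling this extension fails for every population size.

**Theorem 2.** *Assume (A1), (A2) and $\chi>0$. There is $\kappa_0>0$ such that the following holds for $0<\kappa\le\kappa_0$ and every $N\ge2$. A bounded noise intensity, applied to one cell and switched off at a stopping time no later than $2\pi$, gives $\mathbf E\int_0^\infty S\,dt=\infty$.*

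The proof, in Appendix E, adapts the familiar topological obstruction to global synchronization on a circle (see [11]). When $\chi<0$, deterministic intensities already give $\gamma_N=\infty$ at weak coupling.

The additive Hill structure used in [1] lets us check (A3) without computing isochrons.

**Proposition 1.** *Let $F(y)=Ay+b_0+\sum_jb_jf_j(y_j)$, with $A$ Hurwitz and each $f_j$ a Hill function. Let $\Gamma$ be an exponentially stable cycle in the open positive orthant. Suppose that $\Gamma_j$ is nonconstant whenever $b_j\neq0$, and that at least three components of $Z$ are not identically zero. Then (A3) holds.*

The proof is in Appendix F.

### Examples

**The repressilator.** The cell used in [1], taken from [12], has three mRNAs, three proteins and an autoinducer. Its interaction graph consists of the loop

$$a\to A\dashv b\to B\dashv c\to C\dashv a$$

and the branch $A\to\mathrm{AI}\to c$. Every species decays linearly, and (A1) holds. Take any positive parameters for which there is an exponentially stable positive cycle.

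If a species has exactly one regulator, then on a periodic orbit one of the two is constant if and only if the other is. Every species except $c$ has exactly one regulator, and these links connect all seven species. Hence none is constant.

Similarly, $Z$ is a periodic solution of $\dot Z=-F'(\Gamma)^TZ$. If species $j$ has exactly one target $k$, then $Z_j\equiv0$ if and only if $Z_k\equiv0$. Every species except the protein $A$ has exactly one target, and these links again connect all seven. Since $Z\cdot\Gamma'=1$, no component vanishes identically.

Proposition 1 therefore applies, and (2) holds whenever $\chi\ne0$. The same argument covers the Goodwin loop with at least three species.

**A cell for which the LMI threshold is exact.** Let $f(y)=y^{20}/(1+y^{20})$, with positive inflection point $y_*$. Put

$$g(s)=\frac{f(y_*+s)-f(y_*)}{f'(y_*)},\qquad h(u)=\frac{u_+^2}{1+u_+^2}.$$

Consider two self-activating species, measured from $y_*$, and four short-lived inducers:

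$$\begin{aligned}
\dot y_1&=-y_1-\omega y_2+2g(y_1)+K\,[h(u_1)-h(u_2)],\\
\dot y_2&=-y_2+\omega y_1+2g(y_2)+K\,[h(u_3)-h(u_4)],\\
\dot u_k&=-\Lambda u_k,\qquad k=1,\dots,4.
\end{aligned} \tag{3}$$

Apart from constant terms, which do not enter the LMIs, this has the form considered in [1].

**Theorem 3.** *There are $\omega,K,\Lambda>0$ such that (3) has a unique limit cycle and, with $D=I$:*

1. *The synchronous cycle is linearly stable for every $\kappa>0$.*
2. *For $\kappa>1$, the LMIs of [1] are feasible, so $\sup_N\gamma_N(\kappa)<\infty$.*
3. *For $0<\kappa<1$, there is $c(\kappa)>0$ with $\gamma_N(\kappa)\ge c(\kappa)\log N$ for all large $N$.*

For this cell, no criterion for size-independent attenuation has a lower coupling threshold than that of [1]. The proof is in Appendix G.

### Synthesis

The design rule of [1] minimizes γ subject to the LMIs. Theorem 1 limits every possible replacement for it. Fix a cell and coupling matrix satisfying its hypotheses. A design with $\kappa\le\kappa_0$ and $N\ge N_0$ can attain level γ only if

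$$N\le e^{\gamma/c}\qquad\text{and}\qquad \kappa\ge\min\Big\{\frac{c\log N}{\gamma},\sqrt{\frac c\gamma}\Big\}.$$

A design intended for populations of every size must have $\kappa>\kappa_0$.

## Conclusion and Outlook

Local stability of synchrony does not give the size-independent noise attenuation obtained in [1]. Under the hypotheses of Theorem 1, a stably synchronized, weakly coupled population can be disrupted by noise of bounded energy per cell, for a time that grows with the population.

Three limitations remain. We have no matching upper bound, and $\gamma_N$ may be larger than (2), or infinite, for particular cells. The constant $\kappa_0$ is not computed, so we make no claim about the numerical parameters in [1]. Finally, our noise has a direction timed to the cycle. The definition in [1] allows this, but constant noise in a single species may be less harmful.

## Appendices

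### A. Notations and preliminary estimates

Positive constants $c,C$ may change from line to line. In Appendices A–E they do not depend on $N$, $\kappa$ or time. We write $\operatorname{Var}X=\mathbf E|X-\mathbf EX|^2$.

Let $\phi_t$ be the flow of $F$. The phase $\Theta$ is smooth near the cycle [6, 10]. Put

$$R(x)=x-\Gamma(\Theta(x)),\qquad R_t=R\circ\phi_t .$$

On a small neighborhood of the cycle, $|R_t|\le Ce^{-ct}$.

The derivatives of $R_t$ also decay exponentially. Indeed, the variational equation is an integrable perturbation of the one along the cycle, so its transition matrices are uniformly bounded. Variation of constants shows that higher derivatives of $\phi_t$ grow at most polynomially. Interpolation with the bound on $|R_t|$ gives the claim on a smaller neighborhood $\mathcal N$.

Consequently

$$\Psi(x)=\big(e^{i\Theta(x)},\,(R_t(x))_{t\ge0}\big)$$

is a smooth map from $\mathcal N$ into the real Hilbert space $\mathbb C\oplus L_2$. Define

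$$V(x)=\int_0^\infty|R_t(x)|^2dt,\qquad W(x,x')=\|\Psi(x)-\Psi(x')\|^2 .$$

After shrinking $\mathcal N$,

$$W(x,x')\asymp|x-x'|^2,\qquad V(x)\asymp|R(x)|^2\asymp\operatorname{dist}(x,\Gamma)^2 .$$

For the lower bound on $W$, square and integrate over $0\le t\le1$ the inequality

$$|x-x'|\le C|\phi_tx-\phi_tx'|\le C\big(|R_t(x)-R_t(x')|+|e^{i\Theta(x)}-e^{i\Theta(x')}|\big).$$

For $V$, take $x'=\Gamma(\Theta(x))$. We also have $|\nabla V|\le C\sqrt V$, and along the flow of $F$,

$$\dot V=-|R(x)|^2,\qquad \dot W=-|R(x)-R(x')|^2. \tag{4}$$

Fix $r>0$ so small that the closed $r$-neighborhood of the tube $\mathcal T=\{V\le r^2\}$ lies in $\mathcal N$. If $m(t)$ is bounded and $\dot x=F(x)+\kappa D(m-x)$, then in the tube

$$\dot V\le-cV+C\kappa^2. \tag{5}$$

Thus the tube is forward invariant for small κ.

### B. Shifting the phase with noise

**Lemma 1.** *Assume (A1)–(A3), and fix $C_0$. For small $\sigma>0$ there are a time $T\le C/\sigma^2$, a deterministic signal $v$ with $|v|\le C\sigma$, and a continuous function α with $\alpha(0)=0$ and $|\alpha(T)|=2\pi$, with the following property. Let $\kappa\le\sigma^2$, $|m(t)|\le C_0$ and $\tau\in[0,T]$. Then the solution of*

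$$dX=[F(X)+\kappa D(m-X)]dt+v(t)\mathbf 1_{t\le\tau}\,dw,\qquad X(0)=\Gamma(0), \tag{6}$$

*satisfies:*

- *(a) It ever reaches $\partial\mathcal T$ with probability at most $e^{-c/\sigma^2}$.*
- *(b) $\mathbf E|X(T)-\Gamma(T+\alpha(\tau))|^2\le C(\sigma^2+\kappa^2/\sigma^4)$.*
- *(c) With probability at least $1/2$, it stays within $C\sigma$ of the cycle for all $t\ge T$.*

*Proof.* Extend the vector in (A3) locally to a smooth field orthogonal to $Z$, and multiply by a bump function. This gives a smooth periodic $a(\theta)$ with $Z\cdot a=0$ such that

$$q(\theta)=\tfrac12a(\theta)^T\nabla^2\Theta(\Gamma(\theta))\,a(\theta)$$

does not change sign and is not identically zero. Define

$$\dot\alpha=\sigma^2q(t+\alpha),\quad\alpha(0)=0,\qquad v(t)=\sigma a(t+\alpha(t)).$$

Each revolution increases $|\alpha|$ by at least $c\sigma^2$. Hence $|\alpha|$ reaches $2\pi$ at a time $T\le C/\sigma^2$.

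Let ζ be the hitting time of $\partial\mathcal T$, and $\mathcal L$ the generator of (6). Before ζ, (4) gives $\mathcal LV\le-cV+C\sigma^2$. Therefore

$$\mathbf E[V(X(t));\,t<\zeta]\le C\sigma^2. \tag{7}$$

For a small fixed $\beta>0$,

$$\mathcal Le^{\beta V/\sigma^2}\le\frac\beta{\sigma^2}e^{\beta V/\sigma^2}\big(-cV+C\sigma^2+C\beta V\big)\le C,$$

because the bracket is negative once $V/\sigma^2$ exceeds a constant. It follows that $\mathbf P(\zeta\le T)\le(1+CT)e^{-\beta r^2/\sigma^2}$. Together with (5), this proves (a). Statement (c) follows from (a), (5), (7) and Markov's inequality.

For (b), put $\vartheta(t)=t+\alpha(t\wedge\tau)$ and $\psi=\Theta(X)-\vartheta$, using a continuous real lift of the phase. Then $|X-\Gamma(\vartheta)|\le C(|\psi|+\sqrt V)$.

At $X=\Gamma(\vartheta)$, the Itô correction to $\Theta(X)$ equals $\dot\vartheta-1$, and the noise coefficient vanishes because $Z\cdot a=0$. Before ζ, therefore,

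$$|\text{drift of }\psi|\le C\kappa+C\sigma^2(|\psi|+\sqrt V),\qquad |\text{noise coefficient of }\psi|\le C\sigma(|\psi|+\sqrt V).$$

Using (7),

$$\frac d{dt}\mathbf E\psi(t\wedge\zeta)^2\le C\sigma^2\,\mathbf E\psi(t\wedge\zeta)^2+C\sigma^4+C\kappa^2/\sigma^2 .$$

Since $\sigma^2T\le C$, Gronwall's inequality gives $\mathbf E\psi(T\wedge\zeta)^2\le C(\sigma^2+\kappa^2/\sigma^4)$.

Finally, $A-\kappa D$ is uniformly Hurwitz for small κ. Variation of constants writes $X$ as a bounded term plus a Gaussian integral, so

$$\sup_t\mathbf E|X(t)|^4\le C. \tag{8}$$

By (a) and Cauchy–Schwarz, the event $\zeta\le T$ contributes at most $C\sigma^2$ to (b). ∎

### C. Capture and singular stimuli

Consider an infinite population, represented by a random path

$$\dot X=F(X)+\kappa D(m-X)+e(t),\qquad m=\mathbf EX,\qquad \sup_t\mathbf E|X|^2\le C_0. \tag{9}$$

The random input $e$ is zero except in Appendix G. Say that the population is *captured at time $t_0$ with phase θ* if

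$$\mathbf E\Big(|X(t_0)-\Gamma(\theta)|+\int_{t_0}^\infty|e|\,dt\Big)^2<\delta^2. \tag{10}$$

Its *bulk* consists of the paths for which the expression in parentheses is at most $\sqrt\delta$. The remaining paths have probability at most δ.

**Lemma 2.** *Assume (A1) and (A2). Suppose either that $\chi>0$ and κ is small, or that $D=I$ and κ lies in a fixed bounded subset of $(0,\infty)$. For sufficiently small δ, independent of κ, the following holds at all times after capture. The bulk paths are within $C\sqrt\delta$ of one another, of $m$, and of the cycle.*

*Proof.* Fix a small η, and take $\sqrt\delta\ll\eta$. Work on a time interval during which all bulk paths are within η of one another and of the cycle. The other paths contribute at most $C\sqrt\delta$ to the mean, by Cauchy–Schwarz. Thus $|m-x|\le2\eta$ for every bulk path $x$.

For bulk paths $x,x'$ with inputs $e,e'$, put $\Delta=x-x'$ and $\Delta R=R(x)-R(x')$. First omit the inputs. By (4) and Taylor expansion,

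$$\dot W=-|\Delta R|^2-2\kappa\langle\Psi'(x)\Delta,\Psi'(x)D\Delta\rangle+O(\kappa\eta W). \tag{11}$$

If $D=I$, the inner product is $(1+O(\eta))W$, so $\dot W\le0$.

For general $D$, put $\theta=\Theta(x)$ and $\tilde\chi(\theta)=Z(\theta)^TD\Gamma'(\theta)$. Let $\Delta\theta$ be the small phase difference. We have

$$\Delta=\Gamma'(\theta)\Delta\theta+\Delta R+O(\eta|\Delta|),\qquad \Psi'(\Gamma(\theta))\Gamma'(\theta)=(ie^{i\theta},0).$$

Up to errors $O(|\Delta R||\Delta|+\eta W)$, the inner product in (11) is therefore $\tilde\chi(\theta)(\Delta\theta)^2$, and $W$ is $(\Delta\theta)^2$. Absorbing the cross term into $-|\Delta R|^2$ gives

$$\dot W\le\kappa\,[-2\tilde\chi(\theta)+C(\eta+\kappa)]\,W .$$

Let $k(\theta)$ be a periodic primitive of $\tilde\chi-\chi$. Since $\dot\theta=1+O(\kappa\eta)$, the quantity $e^{2\kappa k(\theta)}W$ is nonincreasing when η and κ are small. For $D=I$, take $k=0$.

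Restoring the inputs, in both cases

$$\frac d{dt}\big(e^{\kappa k(\theta)}\sqrt W\big)\le C(|e|+|e'|).$$

The bulk diameter is thus at most $C\sqrt\delta$, and so is $|m-x|$. Also, by (4),

$$\frac d{dt}\sqrt V\le-c\sqrt V+C|m-x|+C|e|,$$

which gives $\sqrt V\le C\sqrt\delta$. These bounds are much smaller than η, so the time interval extends indefinitely. ∎

Fix δ so small that all these distances lie well inside the tube. The next lemma is Winfree's argument in the form we need.

**Lemma 3.** *In the setting of Lemma 2, let populations (9), defined for $t\ge t_0$, be indexed by a closed topological disc. Suppose that $m$ and the left side of (10) depend continuously on the index and on time. Suppose that the boundary populations are captured at $t_0$ with a continuous phase of nonzero winding number. Then some population is not captured at any $t\ge t_0$.*

*Proof.* By Lemma 2, $\Theta(m(t))$ is defined on the boundary for all $t\ge t_0$. At $t_0$ it is within $C\delta$ of the given phase. Its winding number is therefore nonzero at $t_0$, and by continuity at all later times.

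The sets of indices captured by time $t$ are open and increase with $t$. If their union were the disc, compactness would make one of them the whole disc. At that time, Lemma 2 would extend $\Theta(m(t))$ continuously over the disc. Its boundary winding number would then be zero, a contradiction. ∎

### D. Proof of Theorem 1

**Linearization and the case $\chi<0$.** Deviations from the mean in the linearized network evolve by $\dot\xi=(F'(\Gamma)-\kappa D)\xi$. The simple Floquet multiplier 1 becomes $1-2\pi\kappa\chi+O(\kappa^2)$. The others stay uniformly inside the unit circle.

If $\chi>0$, the transition matrix from time $s$ to time $t$ is bounded by $Ce^{-c\kappa(t-s)}$. The Itô isometry gives the linear bound $C/\kappa$ quoted earlier.

If $\chi<0$, take a growing Floquet solution ξ. Apply $v_1=\varepsilon\xi(t)\mathbf 1_{t\le1}$ and no other noise. As $\varepsilon\to0$, the quotient $(x_1-x_2)/\varepsilon$ converges pathwise on bounded intervals to $w_1(t\wedge1)\xi(t)$. Fatou's lemma gives $\gamma_N=\infty$.

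From now on, $\chi>0$.

**Step 1: a singular burst.** Put $\sigma^2=M\kappa$ in Lemma 1, with $M\ge1$ to be fixed. For $(p,\tau)\in[0,1]\times[0,T]$, give a fraction $p$ of an infinite population the noise in (6), and give the rest no noise. Let $X$ be a cell of random type, and set $m=\mathbf EX$.

This mean-field equation has Lipschitz coefficients. It has a unique solution, whose first two moments depend continuously on $(p,\tau,t)$. Since $\dot m=Am+\mathbf Eb(X)$, the mean is bounded independently of all parameters. Lemma 1 and (8) therefore apply to both types of cell. The unforced type corresponds to $\tau=0$.

The error in Lemma 1(b) is $C(M\kappa+M^{-2})$. Choose $M$ large and then $\kappa_0$ small, so that it is less than $\delta^2$. On the boundary of the parameter rectangle, the population is then captured at time $T$:

| Side | Phase modulo $2\pi$ |
|---|---|
| $p=0$ or $\tau=0$ | $T$ |
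| $\tau=T$ | $T$, since the forced cells have shifted by one full turn |
| $p=1$ | $T+\alpha(\tau)$ |

The winding number is $\pm1$. By Lemma 3, some $(p,\tau)$ satisfies

$$\operatorname{Var}X(t)+\operatorname{dist}(m(t),\Gamma)^2\ge\delta^2\qquad\text{for all }t\ge T .$$

By Lemma 1(c), at least half of the population is within $\delta/4$ of the cycle, provided $\kappa_0$ is small. Hence $\operatorname{dist}(m,\Gamma)\le\delta/4+\sqrt{2\operatorname{Var}X}$. It follows that

$$\operatorname{Var}X(t)\ge\delta^2/6\qquad\text{for all }t\ge T. \tag{12}$$

**Step 2: finitely many cells.** Apply this burst to the first $\lfloor pN\rfloor$ cells of (1). Following the standard coupling method [13], let $X_i$ be independent mean-field cells of the corresponding types, driven by the same $w_i$. Let $\bar X$ be their average, and put

$$d(t)^2=\frac1N\sum_i\mathbf E|x_i-X_i|^2 .$$

By (8), $\mathbf E|\bar X-m|^2\le C/N$. Therefore

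$$\mathbf E|\bar x-m|^2\le2d^2+C/N. \tag{13}$$

The noise cancels in $x_i-X_i$, so Gronwall's inequality gives

$$d(t)^2\le Ce^{Ct}/N. \tag{14}$$

We also need an estimate on the time scale $1/\kappa$. Let $\zeta_i$ be the first time that $X_i$ reaches $\partial\mathcal T$ or $|x_i-X_i|$ reaches $r$. Put

$$W_i(t)=W(x_i,X_i)(t\wedge\zeta_i),\qquad \overline W=\frac1N\sum_i\mathbf EW_i .$$

Lemma 1(a) and Markov's inequality give

$$\mathbf P(\zeta_i\le t)\le e^{-c/\kappa}+C\,\mathbf EW_i(t).$$

By (A1), $\bar x$ is a bounded term plus a Gaussian integral with second moment $O(1/N)$. Variation of constants with $A-\kappa D$ then gives $|x_i-X_i|\le C+\Xi(t)$, where $\mathbf E\,\Xi(t)^2\le C/N$. Using this on the event $\zeta_i\le t$, we obtain

$$d^2\le C\big(\overline W+e^{-c/\kappa}+1/N\big). \tag{15}$$

Before $\zeta_i$, the drift of $W_i$ has three parts:

- The contribution of $F$ is nonpositive, by (4).
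- The coupling contributes at most $C\kappa(W_i+|\bar x-m|^2)$.
- Both arguments receive the same noise, and $\Psi'$ and $\Psi''$ are Lipschitz. The Itô correction is therefore at most $C|v_i|^2W_i$.

With (13) and (15), this gives

$$\frac{d\overline W}{dt}\le C(\kappa+\sigma^2\mathbf 1_{t\le T})\overline W+C\kappa\big(e^{-c/\kappa}+1/N\big).$$

Since $\overline W(0)=0$ and $\sigma^2T\le C$,

$$d(t)^2\le Ce^{C\kappa t}\big(e^{-c/\kappa}+1/N\big). \tag{16}$$

**Step 3: the accumulated error.** Choose a small constant $c_1$, then take $N_0$ large and $\kappa_0$ small. Estimates (14) and (16) give $d(t)\le\delta/10$ for all $t\le c_1L$. We may also assume $T\le C/\kappa\le c_1L/2$.

By (12) and the triangle inequality, for $T\le t\le c_1L$,

$$\sqrt{\mathbf ES(t)}\ge\sqrt{\delta^2/6-C/N}-d(t)\ge\delta/4 .$$

The numerator in Definition 1 is at least $c_1\delta^2L/32$. The denominator is at most $C\sigma^2T\le C$. This proves (2). ∎

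### E. Proof of Theorem 2

Only cell 1 receives noise, so $x_2=\dots=x_N$. Without noise, the pair $(x_1,x_2)$ is a population (9) with weights $1/N$ and $1-1/N$. For small κ, the set $\mathcal T\times\mathcal T$ is forward invariant.

Let Σ consist of the pairs in $\mathcal T\times\mathcal T$ whose noise-free evolution never brings both cells to distance less than δ from a common point of the cycle. This set is closed and forward invariant. By (5), both cells eventually stay within $\delta/4$ of the cycle. A pair starting in Σ therefore eventually has $|x_1-x_2|\ge\delta/2$ at all times, and so $\int S\,dt=\infty$.

Consider a pair in $(\mathcal T\times\mathcal T)\setminus\Sigma$, together with a real lift of its phase difference. It is eventually captured with both cells in the bulk. By Lemma 2, the lifted difference then remains close to $2\pi k$ for one integer $k$. Continuous dependence on initial conditions makes $k$ locally constant.

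Now apply $v_1(t)=\Gamma'(2t)$ on $[0,2\pi]$. If $\kappa=0$ and $w_1(t)$ is replaced by $t$, the solution is $x_1=\Gamma(2t)$, $x_2=\Gamma(t)$.

For every $\varepsilon>0$, the event $\sup_{t\le2\pi}|w_1(t)-t|<\varepsilon$ has positive probability. On this event, integration by parts and Gronwall's inequality keep the actual pair within $C(\varepsilon+\kappa)$ of that solution, uniformly in $N$.

For small ε and κ, the path thus stays in $\mathcal T\times\mathcal T$, starts with $k=0$ and ends with $k=1$. It must meet Σ. Switch off the noise at the first hitting time of Σ, or at $2\pi$ if that is earlier. Then $\int S\,dt=\infty$ with positive probability. ∎

### F. Proof of Proposition 1

Suppose that (A3) fails. Let ξ solve $\dot\xi=F'(\Gamma)\xi$ with $Z\cdot\xi=0$, a condition preserved in time. Differentiating $\nabla\Theta\cdot F=1$ twice gives

$$0=\frac d{dt}\big(\xi^T\nabla^2\Theta(\Gamma)\,\xi\big)=-Z\cdot F''(\Gamma)[\xi,\xi]=-\sum_jq_j\xi_j^2,$$

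where $q_j=(Z\cdot b_j)f_j''(\Gamma_j)$. So at every time this diagonal quadratic form vanishes on $Z^\perp$.

The functions Γ and $Z$ are real analytic. Hence, outside a discrete set of times, at least three components of $Z$ are nonzero. Fix such a time, and let $\mathbf e_j$ denote the coordinate vectors.

If $Z_j=0$, the choice $\xi=\mathbf e_j$ gives $q_j=0$. If $Z_i,Z_j\ne0$ with $i\neq j$, the choice $\xi=\mathbf e_i/Z_i-\mathbf e_j/Z_j$ gives

$$q_i/Z_i^2+q_j/Z_j^2=0 .$$

Three or more numbers whose pairwise sums vanish are all zero. Thus every $q_j$ vanishes identically.

If $b_j\ne0$, then $\Gamma_j$ is nonconstant, and $f_j$ is not affine on any positive interval. So $f_j''(\Gamma_j)$ is a nonzero analytic function, and $Z\cdot b_j\equiv0$. The adjoint equation reduces to $\dot Z=-A^TZ$. Since $A$ is Hurwitz, this has no nonzero periodic solution, a contradiction. ∎

### G. Proof of Theorem 3

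**The cycle.** Let $F_0$ be the planar field obtained from (3) by setting $u=0$. Since $f'(y_*)\ge f'(1)=5$, we have $|g|\le1/5$. The radius $\varrho=|y|$ therefore decreases when $\varrho\ge0.6$, and it increases when ϱ is small and positive. Since $y_*>0.9$, the field is smooth on the disc of radius $0.9$.

Let $j(s)=g(s)/s$, with $j(0)=1$. This function is strictly decreasing in $|s|$ on each side of zero. The angular average of $\dot\varrho/\varrho$ is

$$-1+\frac2\pi\int_0^{2\pi}\cos^2\theta\;j(\varrho\cos\theta)\,d\theta .$$

It equals 1 at zero, has negative derivative on $(0,0.6]$, and is negative at $0.6$. It thus has exactly one zero in that interval, which is simple.

The angular velocity is $\omega+O(1)$. On the relevant compact annulus, the radial return map is the identity plus $2\pi/\omega$ times the averaged radial field, with a $C^1$ error $O(\omega^{-2})$. For large ω there is therefore a unique, exponentially stable cycle Γ, and it attracts every $y\ne0$. Fix such an ω.

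The inducers decay, so (3) has the unique cycle $(\Gamma,0)$. With $D=I$, coupling subtracts κ from every transverse Floquet exponent. This proves part 1.

**The LMIs.** The slopes of $g$ and $h$ lie in $[0,1]$. In Proposition 1 of [1], take $P=\operatorname{diag}(I,\mu I)$, $Q=\kappa P$ and $\rho=\max(1,\mu)$. The two network inequalities hold.

Use multiplier 2 for the $g$ terms and λ for the $h$ terms. Write $y,u,p,q$ for the increments of the two groups of states, of $g$ and of $h$. Apart from the term $\rho/\gamma$, the quadratic form of the first LMI is twice

$$(1-\kappa)|y|^2-2|y-p|^2+K\big[y_1(q_1-q_2)+y_2(q_3-q_4)\big]+\lambda\,q\cdot(u-q)-\mu(\Lambda+\kappa)|u|^2 .$$

For $\kappa>1$ this is negative definite if we choose λ large and then μ large. A sufficiently large γ completes part 2.

**A singular stimulus.** Let $0<\kappa<1$, and let $\mathcal D$ be the closed region bounded by Γ. For $z\in\mathcal D$, put

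$$y_z(t)=(1-t)\Gamma(0)+tz,\qquad c_z(t)=\dot y_z-F_0(y_z),\qquad 0\le t\le1 .$$

Fix $K>4\sup|c_z|$.

For a standard normal variable $\mathcal G$, the function $\bar h(a)=\mathbf Eh(a\mathcal G)$ increases continuously from 0 to $1/2$. Taking positive and negative parts of $c_z$, we find amplitudes $a_k(z,t)\ge0$, continuous in $(z,t)$, with

$$c_z=K\big(\bar h(a_1)-\bar h(a_2),\ \bar h(a_3)-\bar h(a_4)\big).$$

During $[0,1]$, apply noise of intensity $\sqrt{2(\Lambda+\kappa)}\,a_k$ to inducer $k$ of every cell. During $[1,2]$, apply a small constant intensity $\varepsilon>0$ to $y_1$ only.

In the mean-field system, the inducers are centered Ornstein–Uhlenbeck processes with rate $\Lambda+\kappa$. Let $Y$ be the planar state and $e$ its inducer input. As $\Lambda\to\infty$, the variance of $u_k(t)$ tends to $a_k(z,t)^2$ for $0<t\le1$, and covariances between distinct times tend to zero. Consequently

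$$\int_0^t(e-c_z)\,ds\to0\quad\text{in mean square},$$

uniformly in $t\le1$, $z$ and κ. Gronwall's inequality gives $Y(1)\to z$ in mean square. Also $\int_1^\infty|e|\,dt\le C|u(1)|/\Lambda$.

Apply Lemmas 2 and 3 to the planar field $F_0$, whose period can be normalized by rescaling time. Their constants do not depend on Λ, because $|e|\le2K$. Fix Λ large and ε small. For $z\in\partial\mathcal D$, the population is then captured at time 2, with a phase that winds once. Hence, for each $\kappa\in(0,1)$, some $z$ gives a population that is not captured at any $t\ge2$.

**Persistent dispersion.** It remains to rule out that this population rests almost synchronously at the origin. Constants may now depend on κ. Choose $a>0$ such that $g'\ge1-(1-\kappa)/4$ on $[-2a,2a]$.

There is $\nu>0$ such that, for all large $t$,

$$\operatorname{Var}Y(t)\le\nu\quad\Longrightarrow\quad|\mathbf EY(t)|\le a. \tag{17}$$

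Indeed, the mean is bounded. If $|\mathbf EY(t)|>a$, the flow of $F_0$ brings it within $\delta/2$ of Γ in bounded time. If the variance and the remaining input are small, the population follows that orbit in mean square and is captured, which is impossible.

Take independent copies $Y,Y'$. The inducers at time 1 are centered Gaussians with nonnegative covariances. By Slepian's inequality, with positive probability all inducers of both copies are nonpositive. On that event, both inputs vanish for $t\ge1$.

Given the past up to time 1, the difference $Y(2)-Y'(2)$ is a bounded term plus a nonconstant Gaussian vector. So there is an event Ω of positive probability on which both inputs vanish and $|Y(2)-Y'(2)|\ge1$.

On Ω the paths never meet after time 2, and

$$\frac d{dt}\log|Y-Y'|\ge-2 .$$

The same derivative is at least $(1-\kappa)/2$ when $|Y|,|Y'|\le2a$.

Put $H(t)=\mathbf E[\log|Y-Y'|;\Omega]$. Decrease ν if necessary. By (17) and Chebyshev's inequality, $\dot H\ge(1-\kappa)\mathbf P(\Omega)/4$ at late times when $\operatorname{Var}Y\le\nu$. At all other times $\dot H\ge-2$.

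The second moments are bounded, so $H$ is bounded above. The times with $\operatorname{Var}Y>\nu$ must therefore have positive lower density, and

$$\int_0^t\operatorname{Var}Y(s)\,ds\ge ct\qquad\text{for all large }t .$$

Apply this stimulus to all $N$ cells. Its energy per cell does not depend on $N$. Estimate (14) uses only Lipschitz continuity and bounded second moments, so it holds here too. It gives $\mathbf ES(t)\ge\operatorname{Var}Y(t)-o(1)$ uniformly for $t\le c_1\log N$, with $c_1$ small. Integration proves part 3. ∎

## References

1. C. Li, L. Chen, K. Aihara. Stochastic synchronization of genetic oscillator networks. *BMC Syst. Biol.* 1:6 (2007).
2. Q.-C. Pham, N. Tabareau, J.-J. Slotine. A contraction theory approach to stochastic incremental stability. *IEEE Trans. Automat. Control* 54 (2009). arXiv:0704.0926.
3. N. Tabareau, J.-J. Slotine, Q.-C. Pham. How synchronization protects from noise. *PLoS Comput. Biol.* 6 (2010). arXiv:0801.0011.
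4. G. S. Medvedev. Synchronization of coupled stochastic limit cycle oscillators. *Phys. Lett. A* 374 (2010). arXiv:0911.5520.
5. A. T. Winfree. *The Geometry of Biological Time*, 2nd ed. Springer (2001).
6. J. Guckenheimer. Isochrons and phaseless sets. *J. Math. Biol.* 1 (1975).
7. P. A. Tass. *Phase Resetting in Medicine and Biology*. Springer (1999).
8. H. Ukai et al. Melanopsin-dependent photo-perturbation reveals desynchronization underlying the singularity of mammalian circadian clocks. *Nat. Cell Biol.* 9 (2007).
9. K. Yoshimura, K. Arai. Phase reduction of stochastic limit cycle oscillators. *Phys. Rev. Lett.* 101 (2008).
10. G. Giacomin, C. Poquet, A. Shapira. Small noise and long time phase diffusion in stochastic limit cycle oscillators. *J. Differential Equations* 264 (2018).
11. A. Sarlette, R. Sepulchre. Synchronization on the circle. arXiv:0901.2408.
12. J. Garcia-Ojalvo, M. B. Elowitz, S. H. Strogatz. Modeling a synthetic multicellular clock: repressilators coupled by quorum sensing. *Proc. Natl. Acad. Sci. USA* 101 (2004).
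13. A.-S. Sznitman. Topics in propagation of chaos. *Lecture Notes in Math.* 1464, Springer (1991).
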